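\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Limits of I-BBS: A One-Point Detection Threshold\\
in the Residual Sphere Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halperin's I-BBS method reads the dimension of a latent sphere $S^{d-1}$ from the geodesic distance matrix of $N$ noisy points on $S^{D-1}$. We determine how far any method can go in its basic noise model, the Residual Sphere Mixture with uniform sampling. Let $2\le d\le c_0D$, with $c_0$ a small absolute constant, and let $0<\varepsilon<1$ be the noise amplitude. For $2\le N\le d(D-d)$, the total variation distance between the observed matrix and the distance matrix of uniform points on $S^{D-1}$ equals, up to absolute factors,
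\[
\min\Bigl\{1,\ \frac{ND}{d}\Bigl(1-\varepsilon^2-\frac dD\Bigr)^2+\frac N{D^2}\Bigr\}.
\]
For larger $N$ it equals one. At the balanced noise level $\varepsilon^2=1-d/D$, with $d=o(D)$, the transition therefore takes a single point: no test asymptotically beats guessing with $d(D-d)$ points, and one more point gives a test that almost surely makes no error. The same thresholds govern inference of $d$ among balanced candidates. At every noise level, exact distances between $d(D-d)+2$ points almost surely determine $d$, $\varepsilon$ and all latent distances, given $D$ and unlimited computation.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The distance matrix of random points on a sphere $S^{d-1}$ has eigenvalues that group into multiplets, as Bogomolny, Bohigas and Schmit (BBS) showed \cite{BBS}. Halperin \cite{Halperin} turned this into an inference method, I-BBS, for a latent sphere observed through noise on a much larger sphere $S^{D-1}$. In his Residual Sphere Mixture (RSM), a fraction $\varepsilon^2$ of the squared length of each point lies in a random direction orthogonal to the latent subspace. The size of the first multiplet returns $d$ as $N\to\infty$, provided that a spectral gap stays open. His simulations, with $N=1000$ and $D=128$, succeed up to a relative noise level of $0.8$.

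This leaves open how many points, and how little signal, an arbitrary method could work with. Such a method could use eigenvectors, nonlinear functions of the entries, or exact algebraic relations among the distances.

We answer the question by comparing the RSM distance matrix with that of $N$ uniform points on $S^{D-1}$, which has no latent structure. Throughout, sampling is uniform, $D$ is known and $0<\varepsilon<1$. Put
\begin{equation}\label{eq:par}
a=1-\varepsilon^2,\quad t=\frac dD,\quad m=d(D-d),\quad
\Delta=\frac{(a-t)^2}{t(1-t)},\quad \sigma=N\bigl(\Delta+D^{-2}\bigr).
\end{equation}
We call the noise \emph{balanced} when $a=t$. For $2\le d\le c_0D$, with $c_0$ a small absolute constant, we prove the following.
\begin{enumerate}
\item The total variation distance between the two matrices has order $\min\{1,\sigma\}$ for $2\le N\le m$, and equals $1$ for $N>m$ (Theorem~\ref{thm:tv}). At balanced noise it jumps from order $d/D$ to $1$ when the $(m+1)$th point arrives.
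\item Among finitely many candidate dimensions, each with balanced noise, those with $d(D-d)<N$ can be recognised without error. All the others are indistinguishable up to $O(N/D^2)$ (Theorem~\ref{thm:dim}).
\item With exact distances and unlimited computation, $m+2$ points almost surely determine $d$, $\varepsilon$ and the latent distance matrix, at every noise level (Proposition~\ref{prop:exact}).
\end{enumerate}

The positive statements above $m$ follow by counting dimensions, since $m$ is the dimension of the Grassmannian of latent subspaces. The main work is to show that, near balance, the matrix reveals almost nothing before this count is passed. The estimate must hold up to the last point, with $N$ possibly of order $D^2$, for data supported on a set of measure zero. We obtain it from an exact formula for the overlap of two latent geometries, which reduces their $d$ principal angles to a mixture of one-angle problems.

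\paragraph{Outline.}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:overlap} derives the overlap formula and states the second-moment bound. Section~\ref{sec:inverse} proves the inference results and gives Algorithm~1. Sections~\ref{sec:disc} and~\ref{sec:sum} discuss and summarise them. Appendices~\ref{app:kernel} and~\ref{app:moment} estimate the overlap and its moments, and Appendix~\ref{app:crit} treats $N=m$.

\subsection{Related work}

The closest detection bound is that of Jiang and Pham \cite{JP}, who test uniformity against the uniform law on an unknown great subsphere, using a likelihood ratio averaged over the Grassmannian. That is the endpoint $\varepsilon=1$ of RSM, and their scale $Nd/D$ agrees with $N\Delta$ there. Second-moment bounds for spiked models are developed in \cite{Banks,PWBM}, and we follow that general method, including its truncated form.

The analogue of RSM for $d=1$ is a hidden direction along which the data take two values \cite{DDW,MW}. Lattice reduction finds that direction \cite{ZSWB,DK}. Zadik, Song, Wein and Bruna \cite{ZSWB} do so with $D+1$ samples and show that this count is essentially optimal for exact recovery. Our lower bound concerns the easier task of detection, and it is uniform over hidden dimensions from $2$ to $c_0D$. All-or-nothing transitions located to leading order in the sample size are known for noiseless discrete channels \cite{NZ} and have been identified in phase retrieval \cite{MLKZ}.

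The one-angle kernel below is the kernel of the product formula for Jacobi polynomials, due to Gasper \cite{Gasper} and Koornwinder \cite{Koorn}. Mixtures of such kernels are classical for bivariate gamma and beta laws \cite{Griffiths,GS}; we include a short derivation of the form we need. Generic uniqueness by dimension counting is also a standard idea, used for phase retrieval in \cite{BCE}.

\section{The Residual Sphere Mixture in a nutshell}\label{sec:model}

Let $x_i\in S^{d-1}$ and $y_i\in S^{D-d-1}$ be independent and uniform. RSM sets
\[
X_i=\sqrt{1-\varepsilon^2}\,x_i\oplus\varepsilon y_i,\qquad
M^{(D)}_{ij}=\arccos(X_i\cdot X_j),\qquad M^{(d)}_{ij}=\arccos(x_i\cdot x_j),
\]
and only $M^{(D)}$ is observed. If $P$ is the orthogonal projection onto the latent subspace, the $X_i$ are uniform on the Clifford hypersurface
\[
T(P,a)=\{x\in S^{D-1}:|Px|^2=a\}.
\]
Their covariance has eigenvalues $a/d$ and $(1-a)/(D-d)$, which coincide exactly at balanced noise.

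A common rotation does not change $M^{(D)}$, so we draw $P$ from the invariant probability measure $\dd P$ on rank-$d$ projections. Let $\PP_{d,\varepsilon}$ be the resulting law of $(X_1,\dots,X_N)$, and let $\PP_0$ be the uniform law on $(S^{D-1})^N$. Both are $O(D)$-invariant, and $M^{(D)}$ determines the configuration up to $O(D)$. Hence
\[
\TV=\sup_A|\PP_{d,\varepsilon}(A)-\PP_0(A)|
\]
is also the total variation distance between the two distance matrices. The least sum of the two error probabilities of a test is $1-\TV$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Since $D\ge2/c_0$, we may assume in the estimates that $D$ is large.

For uniform $X\in S^{D-1}$, the variable $|PX|^2$ has law $\beta=\mathrm{Beta}(\frac d2,\frac{D-d}2)$. Its mean is $t$, and its second and third central moments are
\begin{equation}\label{eq:beta}
\mu_2=\frac{2t(1-t)}{D+2},\qquad \mu_3=\frac{4(1-2t)}{D+4}\,\mu_2 .
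\end{equation}
Let $p_j$ be the orthonormal polynomials of $\beta$. The polynomials on the sphere that are invariant under the stabiliser $O(d)\times O(D-d)$ of $P$ are the polynomials in $|Px|^2$. Thus $p_j(|Px|^2)$ spans the invariant spherical harmonics of degree $2j$.

Finally, a Laplace eigenfunction $f$ on $(S^{D-1})^N$ with eigenvalue at most $10D$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_8\le C\|f\|_2 .
\end{equation}
This is Gross's hypercontractivity theorem, since a product of spheres has logarithmic Sobolev constant $O(1/D)$ \cite{BGL}. In particular, $\int p_1^8\,\dd\beta\le C$.

\section{Overlap of two latent geometries}\label{sec:overlap}

For rank-$d$ projections $P$ and $Q$, let $Z$ be the compression of $Q$ to the range of $P$. Its eigenvalues are the squared cosines of the principal angles. With $u$ uniform on the unit sphere of that range, write
\[
z_u=u^\top Zu,\qquad \bar z=\E_uz_u=\frac{\tr Z}d,\qquad \bar s=1-\bar z,\qquad V=\E_u(1-z_u)^{-1/2}.
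\]
The pair is \emph{isoclinic} if $Z=zI$. Let $\omega$ be one coordinate of a uniform point of $S^{d-1}$, and set
\[
n=\frac D2-d-1,\qquad \kappa=\frac{\Gamma(\frac{D-d}2)^2}{\Gamma(\frac D2)\Gamma(\frac D2-d)}.
\]

\subsection{Reduction to isoclinic pairs}

\begin{lemma}\label{lem:mix}
Let $n>0$, let $Q\ne P$, and let $X$ be uniform on $S^{D-1}$. The pair $(|PX|^2,|QX|^2)$ has density $\E_uK_{z_u}(b,b')$ with respect to $\beta\otimes\beta$, where
\begin{equation}\label{eq:K}
K_z(b,b')=\frac{\kappa\,(1-z)^{-d/2}}{[(1-b)(1-b')]^{(D-d)/2-1}}\;
\E_\omega\Bigl(1-\frac{b+b'-2\sqrt{zbb'}\,\omega}{1-z}\Bigr)_+^{n}.
\end{equation}
\end{lemma}

\begin{proof}
The average of $p_j(|Qx|^2)$ over the stabiliser of $P$ is an invariant harmonic, hence a multiple of $p_j(|Px|^2)$. Evaluating at a unit vector in the range of $P$ identifies the multiple, and gives
\[
\E\bigl[p_i(|PX|^2)\,p_j(|QX|^2)\bigr]=\delta_{ij}\,\E_up_j(z_u)/p_j(1).
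\]
These moments determine the joint law. It is therefore the mixture, over $u$, of the laws for isoclinic pairs with $z=z_u$.

For an isoclinic pair, choose coordinates in which $|PX|=|\xi|$ and $|QX|=|\zeta|$. Here $\xi,\xi'$ are the first two blocks of $d$ coordinates, and $\zeta=\sqrt z\,\xi+\sqrt{1-z}\,\xi'$. The densities of $(\xi,\xi')$ and of $\xi$ are
\begin{equation}\label{eq:marg}
\frac{\Gamma(\frac D2)}{\pi^d\Gamma(\frac D2-d)}(1-|\xi|^2-|\xi'|^2)_+^n,\qquad
\frac{\Gamma(\frac D2)}{\pi^{d/2}\Gamma(\frac{D-d}2)}(1-|\xi|^2)_+^{(D-d)/2-1}.
\end{equation}
Change variables to $(\xi,\zeta)$, using
$|\xi|^2+|\xi'|^2=(|\xi|^2+|\zeta|^2-2\sqrt z\,\xi\cdot\zeta)/(1-z)$.
Dividing by the two marginal densities and averaging over directions gives \eqref{eq:K}.
\end{proof}

Define the isoclinic overlap $\phi$ and the overlap $\psi$ by
\[
\phi(z)=K_z(a,a),\qquad \psi=\E_u\phi(z_u).
\]
The density of $\omega$ is proportional to $(1-\omega^2)^{(d-3)/2}$. The M\"obius substitution $\omega\mapsto(\omega+\sqrt z)/(1+\sqrt z\,\omega)$ turns \eqref{eq:K} into
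\begin{equation}\label{eq:G}
\phi(z)=\frac{\E_\omega G(\sqrt z\,\omega)}{\sqrt{1-z}},\qquad
G(x)=\kappa(1-a)^{2-D+d}(1+x)^{1-d}\Bigl(1-\frac{2a}{1+x}\Bigr)_+^n .
\end{equation}
This form explains the threshold. As $Q$ approaches $P$, each data point contributes a factor like the inverse distance from $Q$ to $P$. The $N$th power of that factor is integrable in $m$ dimensions precisely when $N<m$.

\subsection{The overlap as a second moment}

In the next lemma, proved in Appendix~\ref{app:moment}, $P$ is fixed and $Q$ is uniformly random. We write $\E[f;A]$ for $\E[f1_A]$.

\begin{lemma}\label{lem:moment}
There are absolute constants $c_0,\sigma_0>0$ such that the following holds when $2\le d\le c_0D$, $2\le N\le m$ and $\sigma\le\sigma_0$. If $N<m$, then $\E\psi^N\le1+C\sigma^2$. If $N=m$, then
\[
\E[\psi^m;\ \bar s\ge D^{-33}]\le1+C\sigma^2,\qquad \E[\psi^{m-1};\ \bar z\ge\tfrac12]\le e^{-cm}.
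\]
\end{lemma}

To use it, we thicken the hypersurfaces. Put $I_h=[a-h,a+h]$, $q_h=\beta(I_h)$ and
\[
\ell_P^{(N)}=q_h^{-N}\prod_{i\le N}1\{|PX_i|^2\in I_h\},\qquad L_h=\int\ell_P^{(N)}\,\dd P.
\]
The measures $L_h\PP_0$ converge weakly to $\PP_{d,\varepsilon}$ as $h\to0$. By Lemma~\ref{lem:mix}, $\E_0[\ell^{(N)}_P\ell^{(N)}_Q]=\psi_h^N$, where $\psi_h$ is the $\beta\otimes\beta$-average of $\E_uK_{z_u}$ over $I_h^2$.

Since $b+b'\ge2\sqrt{bb'}$ and $G$ is bounded, \eqref{eq:K} and \eqref{eq:G} give $K_z(b,b')\le C_{d,D,a}(1-z)^{-1/2}$ for $b,b'$ near $a$. Thus $\psi_h\le C_{d,D,a}V$, and $\psi_h\to\psi$ wherever $V<\infty$. By \eqref{eq:Vint} below, dominated convergence applies to each integral in Lemma~\ref{lem:moment}.

The $\chi^2$ divergence is weakly lower semicontinuous. Under the hypotheses of the lemma, with $N<m$, the density $L=\dd\PP_{d,\varepsilon}/\dd\PP_0$ therefore exists and satisfies
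\begin{equation}\label{eq:chi}
\|L-1\|_{L^2(\PP_0)}\le C\sigma .
\end{equation}

\section{Inverse problem for the latent sphere}\label{sec:inverse}

\subsection{The total variation law}

\begin{theorem}\label{thm:tv}
There are absolute constants $c_0,c,C>0$ such that, for $2\le d\le c_0D$ and $0<\varepsilon<1$, with $\sigma$ as in \eqref{eq:par},
\[
c\min\{1,\sigma\}\le\TV\le C\min\{1,\sigma\}\qquad\text{if }2\le N\le d(D-d),
\]
and $\TV=1$ if $N>d(D-d)$.
\end{theorem}

\begin{proof}
The configurations that lie on some $T(P,a)$ form a semialgebraic set of dimension at most $m+N(D-2)$. For $N>m$ this is less than $N(D-1)$, so the set is $\PP_0$-null and $\TV=1$.

Let $N\le m$. The upper bound is trivial if $\sigma>\sigma_0$. Otherwise it follows from \eqref{eq:chi} when $N<m$, and from Appendix~\ref{app:crit} when $N=m$.

For the lower bound, first suppose that $N<m$ and $\sigma\le\sigma_0$. For $j=1,2$, let $\nu_j\le D^{2j}$ be the dimension of the harmonics of degree $2j$. Let $\mathcal Z_{2j}$ be their zonal kernel, normalised by $\mathcal Z_{2j}(1)=1$, and put
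\[
Y_j=\sum_{i<i'}\mathcal Z_{2j}(X_i\cdot X_{i'}).
\]
Under $\PP_0$ this has mean zero and variance $\binom N2/\nu_j$. Apply the addition theorem in an orthonormal basis containing $p_j(|Px|^2)$. Every other basis element has mean zero on $T(P,a)$, so under RSM the mean of $Y_j$ is $\binom N2p_j(a)^2/\nu_j$. Hence
\[
\E_0[(L-1)Y_j]\ge\tfrac12ND^{-j}p_j(a)^2\,\|Y_j\|_2 .
\]
By \eqref{eq:beta}, $p_1(a)^2=(D+2)\Delta/2$. If $\Delta\ge D^{-2}$, take $j=1$. Otherwise take $j=2$. In that case $|p_1(a)|\le D^{-1/2}$, and $p_2$ is the normalisation of $p_1^2-(\int p_1^3\dd\beta)p_1-1$, so $p_2(a)^2\ge c$ by \eqref{eq:hyper}. In both cases the right side is at least $c\sigma\|Y_j\|_2$.

The function $Y_j$ is an eigenfunction covered by \eqref{eq:hyper}. H\"older's inequality and \eqref{eq:chi} give
\[
c\sigma\le\|L-1\|_{4/3}\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\le C\sqrt{\sigma\,\TV},
\]
so $\TV\ge c\sigma$.

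Discarding points cannot increase $\TV$. If $\Delta+D^{-2}\le\sigma_0/2$, we obtain the bound for any $N\le m$ by keeping $\min\{N,m-1,\lfloor\sigma_0/(\Delta+D^{-2})\rfloor\}$ points. In the remaining case $\Delta\ge\sigma_0/4$, because $D$ is large. The statistic $D(X_1\cdot X_2)^2$ has mean $1$ under $\PP_0$ and $1+\Delta$ under RSM. Under either law, its second moment is at most three times its squared mean. Cauchy--Schwarz gives $\Delta\le(1+\Delta)\sqrt{12\,\TV}$, so $\TV\ge c$.
\end{proof}

\subsection{Algorithm 1: exact inference above the threshold}

\begin{mdframed}
\noindent\textbf{Algorithm 1: least-rank fit.}

\noindent\textit{Input:} the exact matrix $M^{(D)}$ and the ambient dimension $D$.\\
\textit{Output:} the latent dimension, noise amplitude and distance matrix.
\begin{enumerate}
\item Write $\cos M^{(D)}_{ij}=\hat X_i\cdot\hat X_j$ with $\hat X_i\in\R^D$.
\item Find a nonzero orthogonal projection $Q$ of least rank for which all $|Q\hat X_i|^2$ have a common value $\hat a$.
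\item Report $\hat d=\operatorname{rank}Q$, $\hat\varepsilon=\sqrt{1-\hat a}$ and $\hat M_{ij}=\arccos(\hat X_i^\top Q\hat X_j/\hat a)$.
\end{enumerate}
\end{mdframed}

\begin{proposition}\label{prop:exact}
If $2\le d<D/2$, $0<\varepsilon<1$ and $N\ge d(D-d)+2$, Algorithm~1 returns $d$, $\varepsilon$ and $M^{(d)}$ almost surely.
\end{proposition}

\begin{proof}
After a rotation, $\hat X_i=X_i$. Suppose that $x^\top Qx$ is constant on $T(P,a)$. Changing the sign of $Px$ shows that $Q$ commutes with $P$. Varying the two spherical factors separately shows that both diagonal blocks of $Q$ are scalar. If $1\le\operatorname{rank}Q\le d$, this forces $Q=P$.

The manifold $T(P,a)$ is connected and analytic, of dimension $D-2$. So for any other pair $(Q,a')$ with such a rank, the equation $|Qx|^2=a'$ defines a subset of dimension at most $D-3$. A semialgebraic family of wrong pairs, of dimension $m'$, therefore fits a set of configurations of dimension at most $m'+N(D-3)$. This set is null in $T(P,a)^N$ when $N>m'$. Here $m'\le m+1$.
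\end{proof}

\subsection{The optimal rate of dimension recovery}

\begin{theorem}\label{thm:dim}
Choose $d$ uniformly from candidates $2\le d_1<\dots<d_k\le c_0D$, and generate $N\ge2$ points from RSM with $\varepsilon^2=1-d/D$. Let $j$ be the number of candidates with $d_i(D-d_i)<N$. The largest probability $p^*$ of naming $d$ from $M^{(D)}$ satisfies
\[
\min\Bigl\{1,\frac{j+1}k\Bigr\}\le p^*\le\frac{j+1}k+\frac{CN}{D^2}.
\]
\end{theorem}

\begin{proof}
Report the least candidate $d'$ for which the points lie on $T(Q,d'/D)$ for some $Q$ of rank $d'$. The true candidate always fits. If it is among the first $j+1$, every smaller candidate gives a family of dimension less than $N$, which the preceding proof excludes. This proves the lower bound.

For $i>j$, Theorem~\ref{thm:tv} shows that any estimator succeeds under $d_i$ with probability at most $\PP_0(\hat d=d_i)+CN/D^2$. These $\PP_0$-probabilities sum to at most one, which proves the upper bound.
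\end{proof}

\section{Discussion}\label{sec:disc}

The results bound the possible improvement of I-BBS from both sides. For a latent $S^2$ with $D=128$, Proposition~\ref{prop:exact} recovers the whole latent matrix from $377$ points at any $0<\varepsilon<1$. In the other direction, consider a latent circle and a latent $S^2$, each with balanced noise. With $2D-4$ points, no method tells them apart with probability above $\frac12+O(1/D)$. With $2D-3$ points they can be told apart almost surely.

Theorem~\ref{thm:tv} also locates the noise ceiling. If $d=o(D)$ and $2\le N\le m$, then $\TV\to0$ exactly when
\[
\Bigl|1-\varepsilon^2-\frac dD\Bigr|=o\Bigl(\sqrt{\frac d{ND}}\Bigr).
\]
The impossibility statements survive rounding, deletion of entries and any other further processing of the matrix. They also bound worst-case performance over the Free Spectral Mixture of \cite{Halperin}, which contains RSM.

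There is a geometric consequence as well. For $2\le d\le c_0D$, with probability at least $1-Cd/D$, a set of $d(D-d)$ uniform points on $S^{D-1}$ admits a rank-$d$ orthogonal projection that gives every point length exactly $\sqrt{d/D}$. Indeed, this event has probability one under balanced RSM. With one more point, almost surely no such projection exists. This is a fixed-spectrum relative of random ellipsoid fitting, whose sharp threshold was recently determined \cite{MiW,KS}.

We have not computed the constants, so Theorems~\ref{thm:tv} and~\ref{thm:dim} make no numerical claim at $D=128$. They do not cover $c_0D<d\le D/2$. Algorithm~1 and the test above the threshold use exact distances, and we claim neither an efficient implementation nor stability for them.

\section{Summary}\label{sec:sum}

For uniformly sampled RSM with $2\le d\le c_0D$, the information that one distance matrix carries about the presence of a latent sphere has two regimes. Up to $d(D-d)$ points, total variation has order $\min\{1,N(\Delta+D^{-2})\}$. Beyond that number, detection is perfect. At balanced noise with $d=o(D)$, the passage from asymptotically no information to certainty takes one point.

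\appendix
\numberwithin{equation}{section}

\section{Detailed derivations for the isoclinic overlap}\label{app:kernel}

Put $\lambda=D\Delta$, and note that $\lambda\ge d(a/t-1)^2$.

\begin{lemma}\label{lem:phi}
Let $d\ge2$, $t\le\frac1{16}$ and $0<a\le\frac18$.
\begin{enumerate}
\item[(i)] $\int\phi\,\dd\beta=1$ and $\int(z-t)\phi\,\dd\beta=t\Delta$.
\item[(ii)] $\phi(z)\le(e/(1-z))^{C(1+\lambda)}$ on $[0,1)$, and $|(\log\phi)'|\le C(1+\lambda)$ on $[0,\frac14]$.
\item[(iii)] If $\lambda\le\frac14$, then
\begin{equation}\label{eq:gain}
\phi(z)\le e^{C(\lambda+t)}\,\frac{1-cz}{\sqrt{1-z}}\qquad(0\le z<1).
\end{equation}
In this case also $|\phi^{(j)}|\le C$ on $[0,\frac14]$ for $j\le3$, and $|\phi'(t)|\le C(\lambda+1/D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Moments.} Let $y$ be the first $d$ coordinates of a uniform point of $S^{D-d-1}$. Its density is $\Gamma(\frac{D-d}2)(1-|y|^2)_+^n/(\pi^{d/2}\Gamma(\frac D2-d))$. Divide the density of $\xi=ae_1+(1-a)y$ by the second density in \eqref{eq:marg}, and average over $|\xi|^2=z$. The result is $K_z(a,a)$. Thus $\phi\,\dd\beta$ is the law of $|\xi|^2$, whose mean is $a^2+(1-a)^2t/(1-t)=t+t\Delta$. This proves (i).

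\emph{Global bounds.} Convexity of $\log\Gamma(x)-x\log x$ gives $\kappa\le(1-t)^{D-d}(1-2t)^{-(n+1)}$. Put
\[
v=\frac{2a}{1+x},\qquad v_*=\frac d{d+n}=\frac{2d}{D-2},\qquad \theta=\frac{2a}{v_*},\qquad \Phi(w)=w-1-\log w .
\]
From $1+w\le e^w$ we get $v^d(1-v)_+^n\le v_*^d(1-v_*)^ne^{-d\Phi(v/v_*)}$. Also $v_*^d(1-v_*)^{n+1}\le(2t)^d(1-2t)^{n+1}$, because $2t$ maximises this expression. Substitution in \eqref{eq:G} yields
\begin{equation}\label{eq:Gbound}
G(x)\le\frac{1+x}{1-v_*}\,J\,e^{-d\Phi(\theta/(1+x))},\qquad
J=\Bigl(\frac ta\Bigr)^d\Bigl(\frac{1-t}{1-a}\Bigr)^{D-d}\le\exp\frac{D(a-t)^2}{a(1-a)} .
\end{equation}
If $a\ge t/2$, then $J\le e^{3\lambda}$, which gives the first bound in (ii). If $a<t/2$, then $\lambda\ge d/4$. In that case \eqref{eq:K} and $\kappa\le1$ give $\phi(z)\le e^d(1-z)^{-d/2}$, which again suffices.

If $\lambda\le\frac14$, then $a\ge t/2$, $\theta\in[\frac12,2]$ and $d(\theta-1)^2\le C(\lambda+t)$. For $0\le x\le1$ we have $\Phi(\theta/(1+x))\ge cx^2-C(\theta-1)^2$. Hence
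\[
G(x)\le e^{C(\lambda+t)}(1+x)e^{-cdx_+^2}\le e^{C(\lambda+t)}\bigl[1+x-(1-e^{-cdx_+^2})\bigr]\qquad(|x|<1).
\]
Since $\E\omega=0$ and $\PP(\omega\ge1/(2\sqrt d))\ge c$, averaging at $x=\sqrt z\,\omega$ proves \eqref{eq:gain}.

\emph{Derivatives.} On $|x|\le\frac12$, the function $g=\log G$ satisfies
\[
g'(x)=\frac{\alpha-(d-1)x}{(1+x)(1+x-2a)},\qquad \alpha=D(a-t)+1-4a,\qquad \alpha^2\le2d\lambda+2 .
\]
Therefore $xg'(x)\le8|\alpha x|$, $|g'|\le8(|\alpha|+d|x|)$, and $|g^{(j)}|\le C(|\alpha|+d)$ for $2\le j\le6$. Integration by parts gives
\begin{equation}\label{eq:ibp}
(d-1)\E[\omega f(\omega)]=\E[(1-\omega^2)f'(\omega)].
\end{equation}
For $F(z)=\E G(\sqrt z\,\omega)$ and $z\le\frac14$, it follows that
\begin{equation}\label{eq:raise}
F'(z)=\frac{\E[(1-\omega^2)G''(\sqrt z\,\omega)]}{2(d-1)}=\frac1{2d}\,\E^{(d+2)}G''(\sqrt z\,\omega).
\end{equation}
In the last expectation, $\omega$ is a coordinate on $S^{d+1}$.

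Let $\langle\cdot\rangle$ denote the average over $\omega$ weighted by $G(\sqrt z\,\omega)$. Since $|G''|\le C(\alpha^2+d+d^2x^2)G$, we have $|F'|/F\le C(1+\lambda+d\langle\omega^2\rangle)$. Applying \eqref{eq:ibp} to $f=\omega G(\sqrt z\,\omega)$ gives
\[
(d-1)\langle\omega^2\rangle\le1+8|\alpha|\langle\omega^2\rangle^{1/2}.
\]
Thus $d\langle\omega^2\rangle\le C(1+\lambda)$, which completes (ii).

If $\lambda\le\frac14$, then $G\le C$ and $|\alpha|\le2\sqrt d$. The chain rule gives $|G^{(2j)}(x)|\le Cd^j(1+dx^2)^j$ for $j\le3$. Iterating \eqref{eq:raise} then bounds $F^{(j)}$, and hence $\phi^{(j)}$, by $C$.

Together with \eqref{eq:gain}, this shows that $\phi$ differs from its quadratic Taylor polynomial at $t$ by at most $C|z-t|^3(1-z)^{-1/2}$ on $[0,1)$. Multiply by $z-t$ and integrate. By (i), Cauchy--Schwarz and \eqref{eq:hyper},
\[
t\Delta=\phi'(t)\mu_2+\tfrac12\phi''(t)\mu_3+O(\mu_2^2).
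\]
Now \eqref{eq:beta} gives $|\phi'(t)|\le C(\lambda+1/D)$.
\end{proof}

\section{Detailed derivations for the second moment}\label{app:moment}

We prove Lemma~\ref{lem:moment}. We choose small absolute constants in the order $\delta,\delta_1,\lambda_0,\sigma_0,c_0$, each sufficiently small in terms of the earlier ones. The constants $c,C$ depend on none of them, while $c',C'$ may depend on $\delta,\delta_1,\lambda_0$. The hypotheses give
\[
a\le\tfrac18,\qquad N\le dD,\qquad N(\lambda+1/D)=\sigma D .
\]
Since $\sigma\ge D^{-2}$, any error $C'D^Ce^{-c'D}$ is at most $C'\sigma^2$.

\subsection{The singular integral}

We first show that
\begin{equation}\label{eq:Vint}
\E V^{m-1}\le\E[\bar s^{1/2}V^m]\le(C/t)^{d^2/2}.
\end{equation}
Jensen's inequality gives $V\ge\bar s^{-1/2}\ge1$, which proves the first inequality.

Let $S=I-Z$ have eigenvalues $s_i$ and geometric mean $\gamma=(\det S)^{1/d}$. We use two bounds,
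\begin{equation}\label{eq:Vtwo}
V\le\gamma^{-1/2},\qquad V\le C(\bar s\gamma)^{-1/4}.
\end{equation}
The first follows from Jensen's inequality and the identity $\E_u(u^\top Su)^{-d/2}=(\det S)^{-1/2}$. For the second, take a standard Gaussian $g\in\R^d$. Then
\[
V\le\sqrt d\;\E(g^\top Sg)^{-1/2}=\sqrt{d/\pi}\int_0^\infty x^{-1/2}\prod_i(1+2xs_i)^{-1/2}\,\dd x .
\]
The product $\prod_i(1+2xs_i)$ is at least $2xd\bar s$. It is also at least $(1+2x\gamma)^d\ge(1+xd\gamma)^2$. Insert the geometric mean of these two lower bounds and rescale $x$ to obtain \eqref{eq:Vtwo}.

Apply the second bound in \eqref{eq:Vtwo} to $2d^2$ factors of $V^m$, and the first to the rest:
\[
V^m\le C^{d^2}\,\bar s^{-d^2/2}(\det S)^{-(D-2d)/2}.
\]
The matrix $S$ has the matrix beta density, proportional to $(\det S)^{(D-2d-1)/2}\det(I-S)^{-1/2}$. Its determinant is a product of independent $\mathrm{Beta}(\frac{D-d-i+1}2,\frac d2)$ variables, $1\le i\le d$ \cite{Muirhead}. Weighting by $(\det S)^{-(D-2d)/2}$ therefore gives the law of $S$ in ambient dimension $2d$, multiplied by
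\[
\prod_{i=1}^d\frac{\mathrm B(\frac{d-i+1}2,\frac d2)}{\mathrm B(\frac{D-d-i+1}2,\frac d2)}\le(C/t)^{d^2/2}.
\]
Here each numerator is at most $2$, and each denominator is at least $\int_0^tx^{d/2-1}(1-x)^{D/2}\dd x\ge(ct)^{d/2}$.

In dimension $2d$, let $Q$ project onto the columns of a $2d\times d$ Gaussian matrix $A$. The ratio $\|(I-P)A\|_F^2/\|A\|_F^2$ has law $\mathrm{Beta}(\frac{d^2}2,\frac{d^2}2)$. Its conditional mean given $Q$ is $\bar s$, by rotational invariance within the range of $Q$. Jensen's inequality gives
\[
\E_{2d}\,\bar s^{-(d^2-1)/2}\le\mathrm B(\tfrac12,\tfrac{d^2}2)\big/\mathrm B(\tfrac{d^2}2,\tfrac{d^2}2)\le C^{d^2}.
\]
This proves \eqref{eq:Vint}.

\subsection{Concentration on the Grassmannian}

Write $Z=UU^\top$, where $U$ is a $d\times d$ corner of a Haar matrix in $SO(D)$. That group has logarithmic Sobolev constant $O(1/D)$ in the Hilbert--Schmidt metric \cite{Meckes}. Hence $1$-Lipschitz functions deviate from their means by more than $r$ with probability at most $2e^{-cDr^2}$. The Bobkov--G\"otze inequality \cite{BG} also gives $\E e^{f-\E f}\le\E e^{C|\nabla f|^2/D}$. For a smooth function $f(Z)$ with symmetric matrix gradient $B$, this implies
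\begin{equation}\label{eq:BG}
\E e^{f-\E f}\le\E e^W,\qquad W=\frac CD\tr(BZB).
\end{equation}

We have $\E\|U\|_F^2=dt$, and a net argument gives $\E\|U\|\le C\sqrt t$. Thus
\[
R=1+\sqrt D\,\Bigl[(\|U\|-\E\|U\|)_++\bigl|\|U\|_F-\sqrt{dt}\bigr|\Bigr]
\]
satisfies $\E e^{c_1R^2}\le C$ for an absolute $c_1>0$, and
\begin{equation}\label{eq:R}
\|Z\|\le\frac{C(d+R^2)}D,\qquad |\bar z-t|\le\frac{2R}D+\frac{R^2}{dD}.
\end{equation}
In particular,
\begin{equation}\label{eq:tail}
\PP(\|Z\|\ge r)\le Ce^{-crD}\qquad(r=\delta,\delta_1).
\end{equation}
Since $e^W\le1+We^W$, inequality \eqref{eq:BG} gives the criterion
\begin{equation}\label{eq:crit}
W\le\min\{\tfrac12c_1R^2,\ C'\sigma^2R^6\}\quad\Longrightarrow\quad\E e^{f-\E f}\le1+C'\sigma^2 .
\end{equation}

We apply this to a clipped overlap. Fix a smooth nondecreasing $\chi:[0,\infty)\to[0,2]$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. Put
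\[
\tilde\phi(z)=\phi(\delta\chi(z/\delta)),\qquad\tilde\psi=\E_u\tilde\phi(z_u).
\]
Then $\tilde\psi=\psi$ when $\|Z\|\le\delta$. For fixed $u$, the variable $z_u$ has law $\beta$. Lemma~\ref{lem:phi}(i,ii), \eqref{eq:tail} and $\lambda\le\sigma_0D$ give
\begin{equation}\label{eq:mean}
\E\tilde\psi\le1+e^{C(1+\lambda)}\PP(\|Z\|>\delta)\le1+Ce^{-c\delta D}.
\end{equation}

\subsection{Noise near balance}

Suppose that $\lambda\le\lambda_0$. This includes the case $N=m$, where $\lambda\le\sigma D/m\le\sigma_0$. We cover the Grassmannian by three regions.

\emph{The region $\|Z\|\le\delta$.} We claim that
\begin{equation}\label{eq:central}
\E e^{N'(\tilde\psi-1)}\le1+C'\sigma^2\qquad(N'=N,\,2N).
\end{equation}
Lemma~\ref{lem:phi}(iii) gives $|\tilde\phi'|\le C\delta$ and $|\tilde\phi''|+|\tilde\phi'''|\le C'$. Let $b_1$ and $b_2$ be the mean and variance of $\tilde\phi'(z_u)$ over $u$.

For symmetric $H$ we have $\Var_u(u^\top Hu)\le2\|H\|_F^2/d^2$. The gradient of $f=N'\tilde\psi$ is $B=N'\E_u[\tilde\phi'(z_u)uu^\top]$. By Cauchy--Schwarz, it has the form $N'(b_1I/d+B_0)$ with $\|B_0\|_F^2\le2b_2/d^2$. Hence
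\[
W\le C(W_1+W_2),\qquad W_1=\frac{N^2b_1^2\bar z}{dD},\qquad W_2=\frac{N^2b_2\|Z\|}{d^2D}.
\]
Also $\Var_uz_u\le2\|Z\|\bar z/d\le2/D+|\bar z-t|$. Expanding $\tilde\phi'$ about $\bar z$ and using the bound on $\phi'(t)$, we find
\[
|b_1|\le\min\{C\delta,\ C'(\lambda+1/D+|\bar z-t|)\},\qquad
b_2\le\min\{C\delta^2,\ C'\|Z\|\bar z/d\}.
\]
By \eqref{eq:R}, we always have $\bar z\le\|Z\|\le CtR^2$ and $|\bar z-t|\le3R^2/D$. These give $W\le C'\sigma^2R^6$. For the other half of \eqref{eq:crit}, we use \eqref{eq:R} and $N\le dD$ as follows:
\begin{align*}
R\le d&:&&\bar z\le4t,\ \ |\bar z-t|\le3R/D,&&W_1\le C'\sigma^2R^2;\\
R>d&:&&\bar z\le4R^2/(dD),&&W_1\le C\delta^2R^2;\\
R^2\le d&:&&\|Z\|\le Ct,&&W_2\le C'\sigma^2;\\
R^2>d&:&&\|Z\|\le CR^2/D,&&W_2\le C\delta^2R^2.
\end{align*}
Choosing $\delta$ small, and later $\sigma_0$, ensures that $W\le c_1R^2/2$. Now \eqref{eq:crit} and \eqref{eq:mean} prove \eqref{eq:central}. As $\psi^N\le e^{N(\psi-1)}$, this region contributes at most $1+C'\sigma^2$ to $\E\psi^N$.

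\emph{The region $\|Z\|>\delta$, $\bar z<\delta_1$.} It is empty unless $d>\delta/\delta_1$, so $d$ is large. The projection $\Pi$ onto the eigenspaces of $Z$ with eigenvalue at most $\frac12$ has rank $r\ge3d/4$. Therefore
\[
\E_u(1-z_u)^{-1}\le2\,\E_u|\Pi u|^{-2}=2(d-2)/(r-2)\le C .
\]
Concentration on $S^{d-1}$ gives $\PP_u(z_u>\delta)\le2e^{-c\delta^2d}$. By \eqref{eq:gain} and Cauchy--Schwarz,
\[
\psi-\tilde\psi\le\E_u[\phi(z_u);\ z_u>\delta]\le Ce^{-c\delta^2d}.
\]
The contribution of this region is thus at most
\[
\exp\bigl(CDd\,e^{-c\delta^2d}\bigr)\,\bigl(\E e^{2N(\tilde\psi-1)}\bigr)^{1/2}\,\PP(\|Z\|>\delta)^{1/2}.
\]
By \eqref{eq:tail} and \eqref{eq:central}, this is at most $C'e^{-c'D}$ once $\delta_1$ is small enough.

\emph{The region $\bar z\ge\delta_1$.} The factor $1-cz$ in \eqref{eq:gain} decreases, while $(1-z)^{-1/2}$ increases. Chebyshev's association inequality gives
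\[
\psi\le e^{C(\lambda+t)}(1-c\bar z)V\le e^{-c\delta_1/2}V
\]
for small $\lambda_0$ and $c_0$. Since $d^2\le2tm$, the bound \eqref{eq:Vint} is at most $e^{mt\log(C/t)}$. For small $c_0$ we conclude that
\begin{equation}\label{eq:far}
\E[\psi^{m-1};\ \bar z\ge\delta_1]\le e^{-c'm},\qquad\E[\bar s^{1/2}\psi^m;\ \bar z\ge\delta_1]\le e^{-c'm}.
\end{equation}
For $N<m$, use $\psi^N\le1+\psi^{m-1}$ and \eqref{eq:tail} to bound the contribution by $Ce^{-c'D}$. For $N=m$, the part with $\bar s\ge D^{-33}$ contributes at most $D^{17}e^{-c'm}$. The last assertion of Lemma~\ref{lem:moment} is contained in \eqref{eq:far}. This proves the lemma for $\lambda\le\lambda_0$.

\subsection{Noise away from balance}

Suppose that $\lambda>\lambda_0$, so that $N(1+\lambda)\le C'\sigma D$. Take $f=N\log\tilde\psi$. Let $\langle\cdot\rangle$ be the average over $u$ weighted by $\tilde\phi(z_u)$. In an eigenbasis of $Z$, with eigenvalues $z_i$, put $w_i=\langle u_i^2\rangle$, so that $\sum_iw_i=1$.

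The gradient $B=N\langle(\log\tilde\phi)'(z_u)\,uu^\top\rangle$ is diagonal by sign symmetry. Lemma~\ref{lem:phi}(ii) gives $|B_{ii}|\le C'N\lambda w_i$. Hence
\[
W\le C'\sigma^2D\,\|Z\|\max_iw_i .
\]
The tangent field $u_i(e_i-u_iu)$ has divergence $1-du_i^2$. Integration by parts on $S^{d-1}$ gives
\[
dw_i-1=2\bigl\langle(\log\tilde\phi)'(z_u)\,u_i^2(z_i-z_u)\bigr\rangle\le C'\lambda\|Z\|w_i .
\]
If $R^2\le d$, then $\|Z\|\le Ct$ and $\lambda\|Z\|\le C\sigma_0d$, so $w_i\le2/d$. If $R^2>d$, then $\|Z\|\le CR^2/D$. In both cases $W\le C'\sigma^2R^2$. By \eqref{eq:crit}, Jensen's inequality and \eqref{eq:mean},
\[
\E[\psi^N;\ \|Z\|\le\delta]\le\E\tilde\psi^N\le(\E\tilde\psi)^N(1+C'\sigma^2)\le1+C'\sigma^2 .
\]

For the remaining region, Lemma~\ref{lem:phi}(ii) gives $\phi^{2N}\le(e/(1-z))^q$ for an integer $q\le C'\sigma D\le D/8$. Therefore
\[
\E\psi^{2N}\le\int\phi^{2N}\dd\beta\le e^q\prod_{i=1}^q\frac{D-2i}{D-d-2i}\le(2e)^q .
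\]
By Cauchy--Schwarz and \eqref{eq:tail}, $\E[\psi^N;\|Z\|>\delta]\le Ce^{C'\sigma D-c\delta D}\le Ce^{-c'D}$. This completes the proof of Lemma~\ref{lem:moment}. \qed

\section{The critical sample size}\label{app:crit}

Let $N=m$ and $\sigma\le\sigma_0$. Then $\sigma\ge1/D$, $\lambda\le\frac14$ and $t/2\le a\le2t$. We prove that $\TV\le C\sigma$ by discarding degenerate configurations and comparing nearby subspaces with the case of $m-1$ points.

Parametrise projections near $P$ by linear maps $H$ from the range of $P$ to its kernel, with $Q(H)$ projecting onto the graph of $H$. In this chart, the invariant measure has density proportional to $\det(I+H^\top H)^{-D/2}$. Define
\[
\mathcal F:\R^m\to\R^m,\qquad\mathcal F(H)=\bigl(|Q(H)X_i|^2\bigr)_{i\le m}.
\]
The $i$th row of $\mathcal F'(0)$ is the matrix $2(I-P)X_i(PX_i)^\top$. Call $(P,X)$ \emph{good} if the least singular value of $\mathcal F'(0)$ is at least $D^{-12}$.

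\emph{Most configurations are good.} Under $\ell^{(m)}_P\PP_0$, with $h$ small, the rows are independent. Each is a scalar, at least $D^{-1/2}$, times $yx^\top$ for independent uniform unit vectors $x,y$. If $\|H\|_F=1$, then $y^\top Hx$ has the law of $|Hx|\,y_1$. Moreover $|Hx|\ge d^{-1/2}|x\cdot v|$ for a top singular vector $v$ of $H$. Each of $|x\cdot v|$ and $|y_1|$ is below $D^{-5}$ with probability at most $CD^{-9/2}$.

Take $H$ orthogonal to all rows but one, and use a union bound over the $m\le D^2$ rows. Except with probability $CD^{-2}$, every row is at distance at least $D^{-11}$ from the span of the others. The least singular value is at least $m^{-1/2}$ times the least such distance. Thus
\begin{equation}\label{eq:good}
L'_h=\int\ell_P^{(m)}\,1\{(P,X)\text{ good}\}\,\dd P\quad\text{satisfies}\quad L'_h\le L_h,\quad\E_0L'_h\ge1-CD^{-2}.
\end{equation}

\emph{Nearby subspaces.} Fix a good pair with $\mathcal F(0)\in I_h^m$, and let $\mathcal B=\{\|H\|_F\le D^{-16}\}$. Each coordinate of $\mathcal F$ has Hessian of norm at most $C$ on $\mathcal B$. Therefore
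\[
\|\mathcal F'(0)^{-1}\mathcal F'(H)-I\|\le C\sqrt m\,D^{-4}\le CD^{-3}\qquad(H\in\mathcal B).
\]
By the contraction principle, $\mathcal F$ is injective on $\mathcal B$, and its image contains the ball of radius $r=D^{-28}/2$ about $\mathcal F(0)$. The Jacobian determinant varies by a factor $1+O(mD^{-3})$. So the image of the invariant measure on $\mathcal B$ has a density that varies by at most a factor $2$.

For small $h$, the image contains the product of $I_h^{m-1}$ with an interval of length $r$. Comparing this box with $I_h^m$ gives
\begin{equation}\label{eq:compare}
\int_{\mathcal B}\ell_Q^{(m)}\,\dd Q\le\frac{4h}{rq_h}\int_{\mathcal B}\ell_Q^{(m-1)}\,\dd Q .
\end{equation}
As $h\to0$, the ratio $q_h/(2h)$ tends to $\varrho(a)$, where $\varrho$ is the density of $\beta$. Stirling's formula gives $\varrho(t)\ge c$. With $J$ from \eqref{eq:Gbound},
\[
\frac{\varrho(a)}{\varrho(t)}=\frac{t(1-t)}{a(1-a)}\,J^{-1/2}\ge c .
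\]
So the factor in \eqref{eq:compare} is at most $CD^{28}$ for small $h$.

\emph{Conclusion.} The singular values of $H$ are the tangents of the principal angles. Hence $\bar z\ge\frac12$ on $\mathcal B$, while $\bar s\ge D^{-33}$ for every $Q$ outside $\mathcal B$. Also $\E_0[\ell_P^{(m)}\ell_Q^{(m-1)}]=\psi_h^{m-1}$. By \eqref{eq:compare},
\[
\E_0(L'_h)^2\le\E_0[L'_hL_h]\le\E[\psi_h^m;\ \bar s\ge D^{-33}]+CD^{28}\,\E[\psi_h^{m-1};\ \bar z\ge\tfrac12].
\]
By Lemma~\ref{lem:moment}, the limit of the right side is at most $1+C\sigma^2$. Together with \eqref{eq:good} and $\sigma\ge1/D$, this gives
\[
\limsup_{h\to0}\|L_h-1\|_1\le\limsup_{h\to0}\bigl(\E_0[L_h-L'_h]+\|L'_h-1\|_2\bigr)\le C\sigma .
\]
Total variation is weakly lower semicontinuous, so $\TV\le C\sigma$. \qed

\begin{thebibliography}{99}\small
\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.
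\bibitem{BCE} R.~Balan, P.~Casazza and D.~Edidin, On signal reconstruction without phase, \emph{Appl. Comput. Harmon. Anal.} 20 (2006).
\bibitem{Banks} J.~Banks, C.~Moore, R.~Vershynin, N.~Verzelen and J.~Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, arXiv:1607.05222.
\bibitem{BG} S.~G.~Bobkov and F.~G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 163 (1999).
\bibitem{BBS} E.~Bogomolny, O.~Bohigas and C.~Schmit, Spectral properties of distance matrices, \emph{J. Phys. A} 36 (2003); Distance matrices and isometric embeddings, \emph{J. Math. Phys. Anal. Geom.} 4 (2008).
\bibitem{DDW} D.~Davis, M.~D\'iaz and K.~Wang, Clustering a mixture of Gaussians with unknown covariance, arXiv:2110.01602.
\bibitem{DK} I.~Diakonikolas and D.~M.~Kane, Non-Gaussian component analysis via lattice basis reduction, arXiv:2112.09104.
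\bibitem{Gasper} G.~Gasper, Positivity and the convolution structure for Jacobi series, \emph{Ann. of Math.} 93 (1971).
\bibitem{Griffiths} R.~C.~Griffiths, The canonical correlation coefficients of bivariate gamma distributions, \emph{Ann. Math. Statist.} 40 (1969).
\bibitem{GS} R.~C.~Griffiths and D.~Span\`o, Orthogonal polynomial kernels and canonical correlations for Dirichlet measures, arXiv:1003.5131.
\bibitem{Halperin} I.~Halperin, I-BBS: Coordinate-free inference of latent sub-manifolds using random distance matrix theory, arXiv:2606.29675.
\bibitem{JP} T.~Jiang and T.~Pham, Detecting non-uniform patterns on high-dimensional hyperspheres, arXiv:2506.00444.
\bibitem{KS} F.~Koehler and Y.~Sohn, Universality and sharp thresholds for ellipsoid fitting, arXiv:2608.27372.
\bibitem{Koorn} T.~Koornwinder, Jacobi polynomials, II. An analytic proof of the product formula, \emph{SIAM J. Math. Anal.} 5 (1974).
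\bibitem{MLKZ} A.~Maillard, B.~Loureiro, F.~Krzakala and L.~Zdeborov\'a, Phase retrieval in high dimensions: Statistical and computational phase transitions, arXiv:2006.05228.
\bibitem{MW} C.~Mao and A.~S.~Wein, Optimal spectral recovery of a planted vector in a subspace, arXiv:2105.15081.
\bibitem{Meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MiW} T.~Misiakiewicz and G.~G.~Wen, The sharp SAT/UNSAT phase transition in random ellipsoid fitting, arXiv:2608.10184.
\bibitem{Muirhead} R.~J.~Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NZ} J.~Niles-Weed and I.~Zadik, It was ``all'' for ``nothing'': sharp phase transitions for noiseless discrete channels, arXiv:2102.12422.
\bibitem{PWBM} A.~Perry, A.~S.~Wein, A.~S.~Bandeira and A.~Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, \emph{Ann. Statist.} 46 (2018).
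\bibitem{ZSWB} I.~Zadik, M.~J.~Song, A.~S.~Wein and J.~Bruna, Lattice-based methods surpass sum-of-squares in clustering, \emph{COLT 2022}, PMLR 178.
\end{thebibliography}

\end{document}
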